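# Dynamic Resource Allocation with Priority Demand: The Robustness of the Optimal Policy and Its Limit Shape for Two Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exactly optimal policy for accepting or rejecting Poisson requests that draw on finite inventories. We assume that rewards are in general position and that each resource has a priority type, however rare, that uses only that resource and outbids its other users.

(i) With any number of resources, the policy that is optimal for the forecast rates keeps constant regret under all time-varying rates in a relative-entropy ball of any radius below an explicit constant $C^*$. For any radius above $C^*$, no policy guarantees sublinear regret.

(ii) In each basis of the packing linear program, the optimal switching surface of the most fragile marginal type has an explicit flat piece in the limit. With one resource and unit requests, the optimal thresholds on inventory per unit time converge to logarithmic means of cumulative arrival rates.

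(iii) With two resources, all action regions of the optimal policy converge. Each limiting boundary is the unique curve that balances the costs of two large deviations.

**Keywords:** network revenue management • optimal policy • regret • large deviations

## 1. Introduction

A controller holds finite inventories of $d$ resources and, over a horizon of length $T$, accepts or rejects requests of finitely many types. An accepted request pays a reward and uses a bundle of resources. The optimal policy solves a Bellman equation whose state space is exponential in $d$, so research has concentrated on heuristics. Several have *constant regret*: their expected loss relative to the best allocation in hindsight is bounded uniformly in the horizon and the inventory.

Vera et al. [15] explain this geometrically. Their BudgetRatio policy solves a packing linear program (LP) at the current ratio of inventory to remaining time. It accepts a type if the LP serves at least a set fraction of its demand. This divides the space of ratios into action regions, and the regret stays constant under moderate forecast errors.

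Figure 1 of [15] places these regions beside numerically computed regions of the optimal policy for two resources. The comparison raises three questions. Does the optimal policy become a function of the budget ratio? Where are its boundaries? Is it also robust, or does exact optimization overfit the forecast?

Regret bounds cannot locate these boundaries, because every fraction in $(0,1)$ gives constant regret. When the LP serves a type partially, the values of accepting and rejecting it differ by an amount that is exponentially small in the remaining time. We must find the sign of that amount.

### 1.1. Methodology: A Large-Deviations View of the Optimal Policy

An action is regretted if demand turns out to be such that the LP never uses it. We measure the risk of an action by the relative entropy of the nearest such demand.

Comparing two risks is circular, because each depends on how the optimal policy treats the other types during a large deviation. We break the circle by considering a decision that violates the comparison at the lowest possible entropy. Below that level, the policy follows the offline solution along atypical demand paths. This is enough to rule out the violation.

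With two resources, the same argument determines every decision on other types that matters for a given type. One free boundary remains. We identify it by translating an optimal large-deviation path from its lower limit to its upper limit.

### 1.2. Implications

The following statements assume priority demand and general position (Assumptions 1 and 2).

**1.2.1. Exact Optimization Is Maximally Robust.** The Bellman equation uses a single forecast. Yet no policy, even one designed for uncertain rates, tolerates a larger entropy radius of time-varying forecast errors.

**1.2.2. The Optimal Policy Is a Budget-Ratio Policy in the Limit.** We prove this for one and two resources. The limit depends on the rewards only through the bases of the LP. Unlike in BudgetRatio, the fraction at which a type becomes acceptable can vary across the ratio space.

## 2. Model and Overview of Results

Requests of type $m$ arrive as a Poisson process of rate $p_m>0$, independently across types. An accepted request pays $v_m>0$ and consumes $A_m\in\mathbb N^d\setminus\{0\}$. There is no restock. We write $t$ for the time *remaining*, $x$ for the inventory, and $x/t$ for the budget ratio. Regret is the expected difference between the value of the packing LP with the realized demand and the reward collected.

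**Assumption 1 (Priority Demand).** For each resource $i$, some type consumes exactly one unit of $i$ and nothing else, and its reward $\bar v_i$ exceeds that of every other type that uses $i$.

These $d$ *priority* types form the set $\mathcal P$. The remaining, *ordinary*, types form the nonempty set $\mathcal J$.

**Assumption 2 (General Position).** Consider the hyperplanes $A_j'\lambda=v_j$ for $j\in\mathcal J$, together with $\lambda_i=0$ and $\lambda_i=\bar v_i$ for each resource $i$. Those through any one point of the box $\prod_i[0,\bar v_i]$ have linearly independent normals.

Assumption 2 holds for almost all rewards. Throughout, $M$ and $c$ are positive constants that do not depend on time or inventory and may change between lines.

### 2.1. The Optimal Policy

It is convenient to accept every priority request, allow negative inventory, and charge $\bar v'x^-$ at the end. Omitting the priority rewards, the value function on $\mathbb Z^d$ satisfies $V(0,x)=-\bar v'x^-$ and

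$$\partial_tV(t,x)=\sum_{j\in\mathcal J}p_j\,f^j(t,x)^++\sum_{m\in\mathcal P}p_m[V(t,x-A_m)-V(t,x)],\tag{1}$$

where $f^j(t,x)=v_j+V(t,x-A_j)-V(t,x)$.

This formulation is equivalent to the original problem. Indeed, $0\le V(t,x)-V(t,x-\mathbf e_i)\le\bar v_i$, with equality on the right when $x_i\le0$. Hence $f^j<0$ when type $j$ is infeasible, and the final charge refunds exactly the unserved priority requests.

The *optimal policy* serves priority requests whenever possible. It accepts an ordinary type $j$ if $f^j>0$ and rejects it if $f^j<0$, with ties broken arbitrarily.

Type $j\in\mathcal J$ has two *actions*, $j+$ (accept) and $j-$ (reject), with *advantages* $f^{j\pm}=\pm f^j$. The opposite of an action $a$ is $\bar a$. A statement holds *near $R$* if it holds for all large $t$ and all $x$ with $x/t$ in some neighborhood of $R$. An $o(1)$ term *at $R$* vanishes as $t\to\infty$ and $x/t\to R$.

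### 2.2. Bases and Their Thresholds

For a demand vector $D\geq 0$, let

$$L(x,D)=\max_{0\le y_j\le D_j}\ \sum_{j\in\mathcal J}v_jy_j-\bar v'\Big(\sum_{j\in\mathcal J}A_jy_j+\sum_{m\in\mathcal P}A_mD_m-x\Big)^+.$$

For $x\ge0$, adding the priority rewards gives the value of the packing LP. The solution is unique (Lemma 3). We write $y_{j+}(x,D)$ and $y_{j-}(x,D)$ for the amounts of type $j$ that it accepts and rejects, and $y(x,D)$ for the vector of all these amounts.

A *basis* $B$ consists of the $d$ hyperplanes of Assumption 2 through a vertex $\lambda$ in the box. We identify these hyperplanes with ordinary types and resources. The basic solution fully accepts $\mathcal K=\mathcal P\cup\{j\in\mathcal J:v_j>A_j'\lambda\}$, rejects the other types outside $B$, and solves

$$\sum_{j\in B}A_jy_j+\sum_{i\in B}\mathbf e_iw_i=x-\sum_{m\in\mathcal K}A_mD_m .$$

The basis is *optimal at $(x,D)$* if $0\le y_j\le D_j$, with $w_i\ge0$ when $\lambda_i=0$ and $w_i\le0$ when $\lambda_i=\bar v_i$. Its *cell* is the set of $R\in\mathbb R^d$ such that it is optimal at $(R,p)$.

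For a type $j\in B$, let $\psi_j'$ be the corresponding row of the inverse of this system. Then $y_{j+}=\psi_j'x-\xi_j^-(D)$ and $y_{j-}=\xi_j^+(D)-\psi_j'x$, where

$$\xi_j^-(D)=\psi_j'\sum_{m\in\mathcal K}A_mD_m,\qquad \xi_j^+(D)=\xi_j^-(D)+D_j .$$

Define the relative entropy of rates $q\ge0$, and its balls, by

$$H(q)=\sum_m\big(q_m\log(q_m/p_m)-q_m+p_m\big),\qquad \mathcal Q_\beta=\{q:H(q)\le\beta\}.$$

At $\psi_j'R=r$, the costs of making the basic solution accept none or all of type $j$ are

$$I_j^-(r)=\min\{H(q):\xi_j^-(q)\ge r\},\qquad I_j^+(r)=\min\{H(q):\xi_j^+(q)\le r\}.$$

Because $\psi_j'A_j=1$, some priority type has a positive coefficient in $\xi_j^-$. Both functions are therefore finite, convex and continuous on $[\xi_j^-(p),\xi_j^+(p)]$. On this interval, $I_j^-$ increases strictly from zero and $I_j^+$ decreases strictly to zero. They cross at one interior point $\theta_j(B)$, at a height $C_j(B)>0$. For $\beta>0$,

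$$\xi_j^-(q)\le r\le\xi_j^+(q)\ \text{ for all }q\in\mathcal Q_\beta\iff\min\{I_j^-(r),I_j^+(r)\}\ge\beta.\tag{2}$$

For bases that contain a type, put

$$C(B)=\min_{j\in B}C_j(B),\qquad C^*=\min_BC(B).$$

The *flat* $\mathcal F(B)$ is the set of $R\in\mathbb R^d$ such that $B$ is optimal at $(R,q)$ for every $q\in\mathcal Q_{C(B)}$.

### 2.3. Main Results

**Theorem 1 (Maximal Robustness).** *Let Assumptions 1 and 2 hold, with $d$ arbitrary, and consider the policy that is optimal for the rates $p$.*

i. *If $H(q)<C^*$ and $y_a(R,q)=0$, the policy does not take action $a$ near $R$.*

ii. *For each $\beta<C^*$ there is $M$ such that its regret is at most $M$ for all $T$, all initial inventories, and all predictable arrival intensities with values in $\mathcal Q_\beta$.*

iii. *For each $\beta>C^*$ there are $R\ge0$ and $c>0$ with the following property. For large $T$ and inventory $\lfloor TR\rfloor$, every online policy has regret at least $cT$ under some piecewise constant rates in $\mathcal Q_\beta$.*

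**Theorem 2 (Explicit Sticky Boundaries).** *Let Assumptions 1 and 2 hold, with $d$ arbitrary, and let $j\in B$ satisfy $C_j(B)=C(B)$. The flat $\mathcal F(B)$ is a nonempty subset of the hyperplane $\psi_j'R=\theta_j(B)$. It has dimension $d-1$ if $j$ is the only such type.*

i. *Let $R\in\mathcal F(B)$, and let $R+\rho A_j$ lie in the cell of $B$. Near $R+\rho A_j$, the optimal policy accepts $j$ if $\rho>0$ and rejects it if $\rho<0$.*

ii. *Suppose that the initial ratio tends to $R$ as $T\to\infty$, and that $B$ is optimal at $(R,q)$ for all $q\in\mathcal Q_\beta$, where $0<\beta\le C(B)$. Fix $u\in(0,\beta/C(B)]$. Under the optimal policy, the distance from $\mathcal F(B)$ to the ratio with time $uT$ remaining tends to zero in probability.*

**Corollary 1 (A Single Resource).** *Let $d=1$, let every request use one unit, and let $v_1>\dots>v_n$. Put $\bar F_j=p_1+\dots+p_j$. For $j\ge2$, the optimal policy accepts $j$ near every ratio above, and rejects it near every ratio below,*

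$$\theta_j=\frac{\bar F_j-\bar F_{j-1}}{\log\bar F_j-\log\bar F_{j-1}}.$$

This logarithmic mean is strictly smaller than the midpoint used in [2].

Now let $d=2$ and fix $j\in\mathcal J$. Choose linear coordinates $(b,h)$ in which $A_j=(0,1)$, so that "above" means in the direction of $A_j$. The *strip* of $j$ is the open set $\{R\in\mathbb R^2:0<y_{j+}(R,p)<p_j\}$. Its closure is a chain of cells. These are the parallelograms of the bases $\{j,k\}$ with $k\in\mathcal J$, and two unbounded cells at the ends. Within the strip, the LP variables of the other types depend only on $b$ (Lemma 5).

The *reduced rule* decides on each ordinary type $k\ne j$ from $b$ alone:

- If the LP at $p$ uses only one action for $k$ in the strip over $b$, take that action.
- Otherwise $b$ belongs to the cell of $B=\{j,k\}$. Accept $k$ when $\psi_k'R>\theta_k(B)$ and reject it when $\psi_k'R<\theta_k(B)$. We denote this switching line by $b=b_k$.

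A *demand path* is an absolutely continuous, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$. Its *cost* is $\int_0^1H(\dot\omega)\,ds$. Feed $\omega$, as a fluid, to the system with initial inventory $R$. Follow the reduced rule, mixing the two actions of $k$ as needed on $b=b_k$, and accept all of type $j$. This determines an inventory $X(s)$ and a ratio $R(s)=X(s)/(1-s)$, which we call a *plus path*. A *minus path* rejects all of type $j$ instead.

**Theorem 3 (The Limit Shape).** *Let Assumptions 1 and 2 hold, and let $d=2$. For each $j\in\mathcal J$ there is a continuous function $g$ such that the optimal policy accepts $j$ near every ratio with $h>g(b)$ and rejects it near every ratio with $h<g(b)$.*

*Among continuous functions whose graphs lie in the strip and follow the flats of the two unbounded cells for large $|b|$, $g$ is the only one with the following balance property. From each point of the graph, the cheapest plus path that never goes below the graph costs the same as the cheapest minus path that never goes above it.*

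In particular, $g$ depends on the rewards only through the list of bases and their accepted sets.

**Remark 1 (One Fraction per Type Is Not Enough).** Take two ordinary types, with $A_j=\mathbf e_1$, $A_k=\mathbf e_1+\mathbf e_2$ and $v_k>v_j$. Let $\pi$ be the priority rate of resource 1. By Theorem 2, type $j$ becomes acceptable when the LP serves the fraction $1/\log(1+z)-1/z$ of it. Here $z=p_j/\pi$ when resource 2 is exhausted, and $z=p_j/(\pi+p_k)$ when it is abundant. These two fractions differ.

### 2.4. Related Work

**2.4.1. Constant Regret.** Bounded loss was proved under nondegeneracy in [9], and without it in [2, 5, 14]. Constant gaps to the optimal policy are also known for online selection with disappearing types [3]. These results compare values and do not locate the optimal decisions.

The Bayes selector of Vera and Banerjee [14] takes the action least likely to be regretted. Theorem 1(i) shows that the optimal policy makes the same comparison, on the exponential scale, at entropy levels below $C^*$. From [15] we take the demand-independent geometry of bases and the idea of consistency with the offline solution.

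**2.4.2. Structure of Optimal Policies.** Monotonicity properties are known for one resource [10] and for certain networks [12]. Additive bid prices need not be optimal [13], and optimal bid prices are martingales in a fluid model [1]. Large deviations have been used to study switching curves for tandem queues [8]. We know of no earlier determination of the limiting action regions in the present problem. The crossing of rate functions that defines $\theta_j$ is the one in Chernoff's theory of tests [6].

**2.4.3. Parameter Misspecification.** Theorem 1(iii) of [15] gives a sufficient condition for BudgetRatio to tolerate a fixed forecast error. Unknown *constant* rates can be learned with constant regret [11], so time variation is essential in our Theorem 1(iii).

## 3. Overview of Our Approach

We bound an advantage from above by a coupling. We bound its magnitude from below by following a martingale along paths on which its sign is known. The lemmas are proved in the appendix.

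### 3.1. Two Representations of the Advantage

**Lemma 1.** *Fix $j\in\mathcal J$.*

i. *There are $\alpha_m(t,x)\in[0,1]$, equal to one for $m\in\mathcal P$, such that*

$$\partial_tf^j(t,x)=\sum_mp_m\alpha_m(t,x)\,[f^j(t,x-A_m)-f^j(t,x)].\tag{3}$$

*Thus $f^j$ is a bounded martingale along the **auxiliary process** that accepts type $m$ with probability $\alpha_m$. This process takes an action only if its advantage is nonnegative at $x$ or at $x-A_j$.*

ii. *For an action $a$ of type $j$, $f^a(t,x)\le M\,\mathbb P[\text{the optimal policy never takes }\bar a]$. Here the policy starts from $x-A_j$ if $a=j+$, and from $x$ if $a=j-$.*

### 3.2. Limiting Action Regions

We take ratios in the compact space $[-\infty,\infty]^d$. Define the closed set $\mathcal A_a$ by declaring that $R\notin\mathcal A_a$ if $f^a\le-e^{-Kt}$ near $R$ for some finite $K$. Also define

$$\ell_a(R)=\liminf_{t\to\infty,\ x/t\to R}\ -\tfrac1t\log f^a(t,x)^+ .$$

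A short burst of priority demand can take the inventory to any nearby lower state. This has the following consequence.

**Lemma 2 (Bursts).** *Let $\ell<\ell_a(R)$ and fix $M$. Suppose that, for every small $\eta>0$ and every sequence $x_N/N\to R$, there are integer vectors $x_N'\le x_N$ with $\|x_N-x_N'\|\le M\eta N$ and*

$$f^a((1-\eta)N,x_N')\le-e^{-N(\ell+o(1))}.$$

*Then $R\notin\mathcal A_a$.*

### 3.3. Fluid Trajectories

Start the optimal or an auxiliary process at $(N,x_N)$, where $x_N/N\to R$. Let $Z^N(s)$ be the vector of arrivals in the first $Ns$ time units, divided by $N$.

Suppose that $Z^N\to\omega$ uniformly along a sequence of outcomes. Along a subsequence, the scaled action counts then converge to some $Y(s)$ and the ratios to some $R(s)$, for $s<1$. We call the limit a *fluid trajectory driven by $\omega$*. By Lemma 1(i), $Y_a$ increases only when $R(s)\in\mathcal A_a$.

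The processes $Z^N$ satisfy the large deviation principle in the uniform norm. The rate function is the cost, and it has compact level sets [7, Sections 5.1–5.2]. We use two consequences.

- **Extraction.** Events of probability at least $e^{-N(\ell+o(1))}$ contain, along a subsequence, outcomes on which $Z^N$ converges to a path of cost at most $\ell$.
- **Tubes.** The process $Z^N$ stays in a given tube around $\omega$ on $[0,\tau]$ with probability at least $\exp(-N[\int_0^\tau H(\dot\omega)+o(1)])$. Suppose that $\tau<1$ and that all fluid trajectories driven by $\omega$ stay in an open set up to time $\tau$. For a thin tube and large $N$, the process then stays in that set up to and including the first exit of $Z^N$ from the tube, or time $\tau$ if earlier. Otherwise a subsequence would give a fluid trajectory that leaves the set.

## 4. Parametric Structure of the Packing Problem

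**Lemma 3.**

i. *The solution $y(x,D)$ is unique and equals the basic solution of each optimal basis. It is homogeneous, piecewise linear and Lipschitz, and it extends continuously to $x\in[-\infty,\infty]^d$.*

ii. *(Restriction) Process part of the demand $D$ with action amounts $Y\le y(x,D)$. The remaining problem has solution $y(x,D)-Y$, and every optimal basis remains optimal.*

iii. *(Sharpness) An allocation $Y$ of the demand $D$ has objective at most $L(x,D)-c\|Y-y(x,D)\|$.*

iv. *$|V(t,x)-L(x,tp)|\le M\sqrt t$.*

Let $\mathcal S$ be either the set of all bases or a single basis that contains a type. Let $C(\mathcal S)$ be $C^*$ or $C(B)$, respectively. Let $\mathcal J(\mathcal S)$ be the set of types that belong to a basis in $\mathcal S$. In the first case $\mathcal J(\mathcal S)=\mathcal J$, because every hyperplane $A_j'\lambda=v_j$ meets the box.

**Definition 1 (Regular Ratios).** A ratio $R$ is *$\beta$-regular* if, for each $q\in\mathcal Q_\beta$, some basis in $\mathcal S$ is optimal at $(R,q)$.

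This is a closed condition on $(R,\beta)$. It always holds when $\mathcal S$ contains all bases.

**Lemma 4 (Slopes).** *Let $R$ be $\beta$-regular with $\beta<C(\mathcal S)$, and let $a$ be an action of $j\in\mathcal J(\mathcal S)$. For $q,q'\in\mathcal Q_\beta$ and $\tau\in(0,1]$,*

$$y_a(R,\tau q'+(1-\tau)q)<y_a(R,q)+\tau q_j'.$$

*In particular, one of the two actions of $j$ has $y_a(R,q)>0$ for all $q\in\mathcal Q_\beta$.*

## 5. Analysis of the Optimal Policy's Dynamics

All three theorems rest on the following result.

**Proposition 1.** *Let $R$ be $\beta$-regular with $\beta<C(\mathcal S)$. Let $a$ be an action of a type in $\mathcal J(\mathcal S)$, and suppose that $y_a(R,q)=0$ for some $q\in\mathcal Q_\beta$. Then $R\notin\mathcal A_a$, and $f^a\le-e^{-t(\beta+o(1))}$ at $R$.*

A *violation at level $\beta$* is a triple $(R,q,a)$ that satisfies these hypotheses but has $R\in\mathcal A_a$.

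### 5.1. Level Zero

**Proposition 2.** *For every ratio $R$ and action $a$:*

i. *If $y_{\bar a}(R,p)>0$, then $\ell_a(R)>0$.*

ii. *If $y_a(R,p)=0$, then $R\notin\mathcal A_a$.*

**Proof.** Let $x_N/N\to R$.

(i) Under the optimal policy, the collected reward plus $V$ is a martingale with bounded jumps that occur at a bounded rate. Fix $\epsilon>0$. By Bernstein's inequality and Lemma 3(iv), two bounds hold outside an event of probability $e^{-cN}$: the final payoff is at least $L(x_N,Np)-\epsilon N$, and the demand is within $\epsilon N$ of $Np$.

By sharpness and Lipschitz continuity, the action counts are then within $M\epsilon N$ of $y(x_N,Np)$. For small $\epsilon$, action $\bar a$ is therefore taken. The same holds from $x_N-A_j$, so Lemma 1(ii) gives the claim.

(ii) Let $a$ belong to type $j$, and let $n_m=\lfloor\eta Np_m\rfloor$. Imagine processing $n_m$ requests of each type $m$ from inventory $x_N$. Give each ordinary type $k\ne j$ an action that $y(R,p)$ uses. Give action $a$ to $r$ of the type-$j$ requests and $\bar a$ to the others. Let $G(r)$ be the ordinary reward plus the value $V((1-\eta)N,\cdot)$ of the inventory left.

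For small $\eta$, Lemma 3(ii)–(iv) gives

$$G(0)\ge L(x_N,Np)-o(N),\qquad G(n_j)\le L(x_N,Np)-cn_j+o(N).$$

Some increment $G(r+1)-G(r)$ is thus at most $-c/2$. Each increment equals $f^a((1-\eta)N,x_N')$ for some $x_N'\le x_N$ within distance $M\eta N$ of $x_N$. Apply Lemma 2 with $\ell=0$, using (i). □

### 5.2. Consistency Along Atypical Demand

In Propositions 3 and 4, assume that $0<\bar\beta\le C(\mathcal S)$ and that there is no violation at any level below $\bar\beta$.

**Proposition 3.** *For a demand path $\omega$, put $\beta(s)=(1-s)^{-1}\int_s^1H(\dot\omega)$. Consider a fluid trajectory from $R$ that is driven by $\omega$ on $[0,\tau]$. Suppose that $R$ is $\beta(0)$-regular and that $\beta(s)\le\bar\beta$ on $[0,\tau]\cap[0,1)$. Then $Y(\tau)\le y(R,\omega(1))$.*

**Proof.** First suppose that $\beta(s)<\bar\beta$ at these times. Call $s<1$ *good* if

$$Y(s)\le y(R,\omega(s)+(1-s)q)\quad\text{for all }q\in\mathcal Q_{\beta(s)}.$$

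Time zero is good, and goodness is a closed condition. By convexity of $H$, for $\sigma\le s$,

$$\omega(s)-\omega(\sigma)+(1-s)\mathcal Q_{\beta(s)}\subseteq(1-\sigma)\mathcal Q_{\beta(\sigma)}.\tag{4}$$

Let $\sigma<\tau$ be good. Apply (4) between times $0$ and $\sigma$, and use restriction. This shows that $R(\sigma)$ is $\beta(\sigma)$-regular and that, for $q\in\mathcal Q_{\beta(\sigma)}$,

$$y(R,\omega(\sigma)+(1-\sigma)q)=Y(\sigma)+(1-\sigma)\,y(R(\sigma),q).$$

For a short time after $\sigma$, only actions $a$ with $R(\sigma)\in\mathcal A_a$ are taken. There are two cases.

- The type of $a$ is in $\mathcal J(\mathcal S)$. Because there is no violation, $y_a(R(\sigma),\cdot)$ is positive on the compact set $\mathcal Q_{\beta(\sigma)}$, and so is bounded away from zero.
- Otherwise $\mathcal S=\{B\}$ and the type is outside $B$. By Proposition 2(ii), $a$ is the action that $B$ prescribes, so $y_a$ equals the type's whole demand.

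In both cases, (4) shows that the required inequality persists just after $\sigma$. Hence all times $s\le\tau$ with $s<1$ are good. By Jensen's inequality, $\omega(1)-\omega(s)\in(1-s)\mathcal Q_{\beta(s)}$. The claim follows, by continuity if $\tau=1$.

For the general case, let $s_0$ be the first time at which the remaining cost is zero. For $s'<s_0$, replace $\dot\omega$ by $p$ after $s'$. This strictly lowers $\beta(s)$ on $[0,s']$, so the first case applies up to time $s'\wedge\tau$. Letting $s'\uparrow s_0$ gives $Y(s_0\wedge\tau)\le y(R,\omega(1))$. If $s_0<\tau$, then $R(s_0)$ is $0$-regular by restriction. The first case applies again from $s_0$, with $\beta(\cdot)=0$. □

**Proposition 4.** *Let $R$ be $\beta$-regular, and let $a$ be an action of $j\in\mathcal J(\mathcal S)$.*

i. *If $\beta<\bar\beta$ and $y_a(R,q)=0$ for some $q\in\mathcal Q_\beta$, then $f^a\le-e^{-t(\beta+o(1))}$ at $R$.*

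ii. *If $\ell_a(R)\le\beta\le\bar\beta$, there are $\tau\in(0,1]$ and $q'$ with $\tau H(q')+(1-\tau)\bar\beta\le\beta$ such that*

$$y_a(R,\tau q'+(1-\tau)q)\ge\tau q_j'\quad\text{for all }q\in\mathcal Q_{\bar\beta}.$$

**Proof.** (i) Take $\omega(s)=sq$. By Proposition 3 and restriction, every fluid trajectory stays in the compact set of $H(q)$-regular ratios with $y_a(\cdot,q)=0$. This set is disjoint from $\mathcal A_a$. Hence there is $K$ such that $f^a\le-e^{-Kt}$ on a neighborhood of it, for large $t$.

Stop the martingale of Lemma 1 when $Z^N$ leaves a thin tube around $\omega$, or when time $\delta N$ remains. The stopped value is always negative. With probability at least $e^{-N(\beta+o(1))}$, it is at most $-e^{-K\delta N}$. Let $\delta\downarrow0$.

(ii) Lemma 1(ii) and extraction give a fluid trajectory with $Y_a=\omega_j$, driven by a path $\omega$ of cost at most $\beta$. Put

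$$\gamma(s)=\int_0^sH(\dot\omega)-\bar\beta s.$$

Because $\gamma(1)\le\beta-\bar\beta\le\gamma(0)$, the function $\gamma$ has a minimizer $\tau>0$. (This is the choice made in Riesz's rising sun lemma.)

Given $q\in\mathcal Q_{\bar\beta}$, replace $\dot\omega$ by $q$ after $\tau$. From any $s\le\tau$, the remaining cost of the new path is at most

$$\gamma(\tau)-\gamma(s)+\bar\beta(1-s)\le\bar\beta(1-s).$$

Its total cost is at most $\gamma(\tau)+\bar\beta\le\beta$. Proposition 3 and Jensen's inequality give both claims, with $q'=\omega(\tau)/\tau$. □

### 5.3. Proof of Proposition 1

Suppose that a violation exists. By compactness there is one, $(R,q,a)$, of minimal level $\beta<C(\mathcal S)$. Let $j$ be the type of $a$. Proposition 2(ii) gives $y_a(R,p)>0$, so $\beta>0$. We may thus use Proposition 4 with $\bar\beta=\beta$.

Because $y_a(R,q)=0$, the conclusion of Proposition 4(ii) would contradict Lemma 4. Therefore

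$$\ell_a(R)>\beta.\tag{5}$$

We next find a nearby state that meets the hypotheses at a lower level. Imagine processing the demand $\eta q$ from $R$. Give action $a$ to all of type $j$. Give every other type in $\mathcal J(\mathcal S)$ an action that the LP uses throughout $\mathcal Q_\beta$, as Lemma 4 allows. Treat any remaining type as $B$ prescribes. Let $(1-\eta)R'$ be the inventory left, and put

$$\chi(u)=\min_{q''\in\mathcal Q_u}y_a(R,\eta q+(1-\eta)q'')-\eta q_j .$$

For small $\eta$, we have $\chi(0)>0$. Taking $q''=q$ gives $\chi(\beta)<0$, because $q_j>0$ by Lemma 4. Hence $\chi(\beta')=0$ for some $\beta'<\beta$.

For small $\eta$ and every $q''\in\mathcal Q_{\beta'}$, the imagined action amounts are at most $y(R,\eta q+(1-\eta)q'')$. By restriction, $R'$ is $\beta'$-regular, and $y_a(R',q'')=0$ for some such $q''$. Proposition 4(i) gives $f^a\le-e^{-t(\beta+o(1))}$ at $R'$.

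By (5), Lemma 2 applies with $\ell=\beta$. Thus $R\notin\mathcal A_a$, a contradiction. There are therefore no violations. The stated bound follows from Proposition 4(i) with $\bar\beta=C(\mathcal S)$. □

### 5.4. Proof of Theorem 2

Use the basic variables of $B$ as coordinates. By (2), the flat confines $\psi_k'R$ to the point $\theta_k(B)$ if $C_k(B)=C(B)$, and to a nondegenerate interval otherwise. It confines each resource coordinate to a half-line. This proves the claims about $\mathcal F(B)$.

Take $\mathcal S=\{B\}$. Moving along $A_j$ changes only the coordinate $\psi_j'R$. For $\rho<0$, the ratio $R+\rho A_j$ is therefore $\beta$-regular with $\beta=I_j^-(\theta_j+\rho)<C(B)$. The minimizer that defines $I_j^-$ has $y_{j+}=0$, so Proposition 1 excludes acceptance. The case $\rho>0$ is symmetric.

For (ii), the law of large numbers reduces the claim to fluid trajectories driven by $\omega(s)=sp$ up to time $1-u$. Continue this path with any slope $q\in\mathcal Q_{C(B)}$. Its total cost is at most $uC(B)\le\beta$, so Proposition 3 applies with $\bar\beta=C(B)$. By restriction, $B$ is optimal at $(R(1-u),q)$. □

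**Proof of Corollary 1.** Type 1 is a priority type, and Assumption 2 holds. The cell of $j$ is $[\bar F_{j-1},\bar F_j]$. On it, $I_j^-$ and $I_j^+$ equal $r\log(r/F)-r+F$, with $F=\bar F_{j-1}$ and $F=\bar F_j$, respectively. They cross at the stated value. Apply Theorem 2(i) in the cell and Proposition 2(ii) outside it. □

## 6. Parameter Misspecification

**Proof of Theorem 1.** Item (i) is Proposition 1, with $\mathcal S$ the set of all bases.

(ii) By (i) and compactness, there are $\epsilon>0$ and $t_0$ such that, for $t\ge t_0$, every action $a$ that the policy takes at $(t,x)$ satisfies

$$y_a(x,tq)\ge\epsilon t\quad\text{for all }q\in\mathcal Q_\beta .$$

Let $D(t)$ be the realized remaining demand, including a current arrival. As in the compensated coupling of [14], track the collected ordinary reward plus $L(x,D(t))$. Its total expected decrease is the regret.

Each decision lowers this quantity by at most $M$. By restriction, it does not lower it at all when $y_a(x,D(t))\ge1$. By Lipschitz continuity, this last inequality holds for large $t$ whenever $D(t)$ is within $ct$ of $t\mathcal Q_\beta$.

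Because $\mathcal Q_\beta$ is convex, the integral of the remaining intensities lies in $t\mathcal Q_\beta$. The intensities are bounded. By Bernstein's inequality for counting processes, a decision made with time $t$ remaining therefore causes a loss with conditional probability at most $Me^{-ct}$. Integrating against the bounded arrival rate proves (ii).

(iii) Choose $B$ and $j$ with $C_j(B)=C^*$. Let $q^-$ and $q^+$ attain $I_j^-(\theta_j)$ and $I_j^+(\theta_j)$. Both are exponential tilts of $p$, so they are strictly positive.

Choose $R$ with $\psi_k'R=\theta_k(B)$ for every type $k\in B$. For a resource $i\in B$, take $R_i$ large if $\lambda_i=0$, and take $R_i=0$ if $\lambda_i=\bar v_i$. By (2), $B$ is optimal at $(R,q^\pm)$. The other coordinates of $R$ equal resource consumptions, so $R\ge0$. Moreover,

$$y_{j+}(R,q^-)=0,\qquad y_{j-}(R,q^+)=0 .$$

Use the rates $p$ for the first $\eta T$ time units, and one of $(q^\pm-\eta p)/(1-\eta)$ afterward. For small $\eta$, all these rates lie in $\mathcal Q_\beta$. The expected total demand is $Tq^\pm$.

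In the first phase, a given policy takes one of the two actions of $j$ at least $\eta p_jT/2$ times in expectation. Choose the continuation under which the LP does not use that action. The offline solution then uses it $O(\sqrt T)$ times in expectation. Sharpness gives regret at least $cT$. □

## 7. The Limit Shape with Two Resources

Let $d=2$, fix $j$, and write $f=f^j$. Every statement in this section has a mirror image with the same proof. It is obtained by exchanging plus with minus, above with below, and $f$ with $-f$.

**Lemma 5.** *The strip has the structure described in Section 2.3. It lies between two continuous graphs at vertical distance $p_j$. A demand path and an initial ratio determine a unique plus path, which depends continuously on both. Translating $X(\cdot)$ by a multiple of $A_j$ gives another plus path.*

### 7.1. Reduction to a Single Type

In a bounded cell $B=\{j,k\}$, regard $I_j^\pm$ and $I_k^\pm$ as functions of the ratio. Put $I_j=\min\{I_j^+,I_j^-\}$, and define $I_k$ likewise. Call the cell *explicit* if $C_j(B)\le C_k(B)$.

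Let $E$ consist of the complement of the strip and the sets $\{I_j\le I_k\}$ in the explicit cells. Put $\phi=0$ on the former and $\phi=I_j$ on the latter. Then $E$ is closed, and $\phi$ is continuous and bounded.

Let $E^+$ be the upper part of $E$. It consists of the points on or above the upper boundary of the strip, and the points of $E$ in explicit cells with $\psi_j'R\ge\theta_j$. It is closed under upward translation.

**Lemma 6.**

i. *If $R\in E$, then $\ell_{j\pm}(R)\ge\phi(R)$. If $R\in E^+$ and $R$ is not on the flat of an explicit cell, then $f\ge e^{-t(\phi(R)+o(1))}$ at $R$.*

ii. *Let $R\notin E$, and let $k\ne j$ be an ordinary type whose switching line, if it has one, misses $R$. Near $R$, replacing $\alpha_k$ in (3) by the reduced rule changes the right side by at most $t^{-2}|f(t,x)|$.*

Define the *reduced process* by making this replacement, for each ordinary $k\ne j$, at every state where the error is that small. By the Feynman–Kac formula, $f$ multiplied by a weight is a martingale along this process. The weight lies in $[1/2,2]$ while the remaining time is large. Outside $E$, fluid limits of the reduced process obey the reduced rule. Extraction and the tube argument apply to it as before.

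We need two properties of plus paths.

**(P1)** While the ratio is in one cell, $\psi_j'X(s)=\psi_j'R-\xi_j^+(\omega(s))$. Convexity of $H$ gives

$$I_j^+(R)\le\int_0^sH(\dot\omega)+(1-s)I_j^+(R(s)).$$

The same inequality holds for $I_k$ as long as the path does not cross $b=b_k$. By strict convexity, that inequality is strict if $I_k(R)>0=I_k(R(s))$ and $s<1$.

**(P2)** When $\dot\omega=p$, the signed vertical distance from $X(s)$ to the upper boundary of the strip, scaled by $1-s$, is constant. Indeed, over each cell this distance is $\psi_j'X(s)-(1-s)\xi_j^+(p)$. Consequently, a plus path that starts in the strip and avoids its lower boundary must pay a positive cost to reach the upper boundary or time 1.

### 7.2. Proof of Convergence

In the spirit of the half-relaxed limits of Barles and Perthame [4], define

$$\underline g(b)=\min\{h:(b,h)\in\mathcal A_{j+}\},\qquad \bar g(b)=\max\{h:(b,h)\in\mathcal A_{j-}\}.$$

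By Proposition 2(ii), both graphs lie in the strip. The sets $\mathcal A_{j\pm}$ are closed and cover the plane. Hence $\underline g\le\bar g$, the function $\underline g$ is lower semicontinuous, and $\bar g$ is upper semicontinuous.

By Theorem 2(i), both graphs follow the flats of the explicit cells and of the unbounded cells. By Lemma 6(i), a point of $E$ on or above $\underline g$ belongs to $E^+$.

A plus path on $[0,\tau]$ is *admissible* if its ratio never goes below $\underline g$ and either $\tau=1$ or $R(\tau)\in E$. Its *score* is

$$\int_0^\tau H(\dot\omega)+(1-\tau)\phi(R(\tau)),$$

where the last term is zero if $\tau=1$. Let $S^+(R)$ be the least score from $R$. It is attained when finite, by compactness of the level sets of the cost. Define $S^-$ in the same way, using minus paths and $\bar g$.

**Step 1.** *If $R$ is on or above $\underline g$, then $\ell_{j+}(R)\ge S^+(R)$.*

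Where $f(t,x)>0$, the type-$j$ term of (3) is $p_j[f(t,x-A_j)^+-f(t,x)]$. Hence the weighted $f^+$ is a submartingale along the reduced process with $\alpha_j$ set to one, until $f\le0$.

Stop this process when $f\le0$, when the ratio is within $\epsilon_N$ of $E$, or when time $\epsilon_NN$ remains. Let $\epsilon_N\downarrow0$ so slowly that Lemma 6(ii) applies, up to the stopping time, at all ratios of norm at most $1/\epsilon_N$ and at distance at least $\epsilon_N$ from $E$ and from the relevant switching line.

Suppose that $f(N,x_N)\ge e^{-N(\ell+o(1))}$, with $\ell$ finite and $x_N/N\to R$. Split the stopped value of $f^+$ into dyadic ranges. Along a subsequence, there is $\ell'\ge0$ such that this value is at least $e^{-N(\ell'+o(1))}$ with probability at least $e^{-N(\ell-\ell'+o(1))}$.

Extraction gives a plus path in $\mathcal A_{j+}$ of cost at most $\ell-\ell'$. It ends at time 1 or in $E$. In the second case, $(1-\tau)\phi(R(\tau))\le\ell'$ by Lemma 6(i). The path is thus admissible, with score at most $\ell$.

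**Step 2.** *Take an admissible plus path of finite score that starts in the strip. Translate its inventory by $\mu A_j$, where $\mu>0$. The translate first meets $E$ at a time $\tau'\le\tau$ with $\tau'<1$. Stopped there, it has a strictly smaller score.*

The time $\tau'$ exists because $E^+$ is closed under upward translation, and because the translate is above the strip once $(1-s)p_j\le\mu$.

Let $z$ and $z'$ be the original and translated ratios at $\tau'$. Then $z$ is in the strip. Rescale the remaining time to one. We must show that the score of the original path from $z$ exceeds $\phi(z')$. If $\phi(z')=0$, this follows from (P2).

Otherwise $z$ and $z'$ lie inside an explicit cell, and

$$\phi(z')=I_j^+(z')<I_j^+(z),\qquad\phi(z')\le I_k(z).$$

Follow the original path until it ends or first reaches the boundary of the cell. There are three cases.

- It has not reached a vertical side. Then (P1) shows that its score is at least $I_j^+(z)$.
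- It reaches a vertical side without meeting $b=b_k$. Since $I_k=0$ on that side, (P1) shows that its cost exceeds $I_k(z)$.
- It reaches a vertical side after a last visit to $b=b_k$, at time $\sigma$. This line meets the flat, so admissibility gives $I_j^+(R(\sigma))\le C_j\le C_k$. By (P1), the cost after $\sigma$ is at least $(1-\sigma)C_k$. By (P1) again, the total cost is at least $I_j^+(z)$.

In each case the score exceeds $\phi(z')$.

**Step 3.** *Suppose that a plus path from $R\notin E$ is strictly above $\bar g$ for $s>0$. Suppose that it first meets $E$ at $\tau'<1$, with score $S<\ell_{j-}(R)$. Then $f\ge e^{-t(S+o(1))}$ at $R$.*

Consider a fluid limit of the reduced process driven by the same demand. Until it meets $E$, it has the same $b$-coordinate and accepts the same amounts of the other types, by the uniqueness in Lemma 5. Rejecting type $j$ can only raise it. It is therefore strictly above $\bar g$ for $s>0$, where $j$ is accepted. So it coincides with the given path.

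Fix $\epsilon>0$ and $\ell$ with $S+3\epsilon<\ell<\ell_{j-}(R)$. In a neighborhood of the path, $f\ge-e^{-N\ell}$. This holds for small $s$ by the definition of $\ell_{j-}$, and afterward because $f>0$.

The endpoint is in $E^+$ and is strictly above $\bar g$, so the lower bound of Lemma 6(i) applies to it. Stop the weighted martingale just before $\tau'$, or when $Z^N$ leaves a thin tube. For large $N$, this gives

$$f(N,x_N)\ge\tfrac12e^{-N(S+2\epsilon)}-2e^{-N\ell}\ge e^{-N(S+3\epsilon)}.$$

**Step 4.** *The functions $\underline g$ and $\bar g$ are equal.*

Their difference is upper semicontinuous and vanishes for large $|b|$. Suppose that its maximum $\mu$ is positive and is attained at $b_0$. Put $\underline R=(b_0,\underline g(b_0))$ and $\bar R=\underline R+\mu A_j$. By Lemma 6(i), neither point is in $E$.

Both points are nonnegative inventory vectors. Indeed, a point of the strip with $R_i<0$ lies in an unbounded cell with $\lambda_i=\bar v_i$. Its vertical line meets the flat of that cell, so the difference vanishes there.

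A nonnegative ratio $R$ is held constant by priority demand at rates $R_i$ and no other demand. Hence $S^+(\underline R)$ and $S^-(\bar R)$ are finite. By symmetry, assume that $S^+(\underline R)\le S^-(\bar R)$.

Translate an optimal admissible plus path from $\underline R$ by $\mu A_j$. The translate starts at $\bar R$. At time $s>0$ its ratio has been raised by $\mu/(1-s)>\mu$, so it is strictly above $\bar g$. By Step 2 and the mirror image of Step 1, its score satisfies

$$S<S^+(\underline R)\le S^-(\bar R)\le\ell_{j-}(\bar R).$$

Step 3 gives $\bar R\notin\mathcal A_{j-}$, which contradicts the definition of $\bar g$.

Thus $g=\underline g=\bar g$ is continuous, and the first claim of Theorem 3 follows. □

### 7.3. Proof of the Balance Property

First, $S^+$ equals the least cost of a plus path on all of $[0,1]$ that never goes below $g$. To see this, extend a path that ends at $z\in E^+$. If $z$ is outside the strip, use slope $p$ and (P2). Otherwise use the constant slope $q$ that attains $I_j^+(z)$. This keeps $\psi_j'R(s)$ constant and, by (P1), keeps $I_k\ge H(q)$. The extension stays in $E^+$ and costs $\phi(z)$ per unit time.

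Now let $R$ lie on the graph of $g$. If some $R_i<0$, every path from $R$ stays over the flat of one unbounded cell $B$. Both least costs then equal $C_j(B)$, by Jensen's inequality.

Suppose instead that $R\ge0$ and $S^+(R)<S^-(R)$. For $\mu>0$, we have $\ell_{j-}(R+\mu A_j)=\infty$. Step 2, followed by Step 3 or Lemma 6(i), gives

$$f\ge e^{-t(S^+(R)+o(1))}\quad\text{at }R+\mu A_j .$$

In the strip, $R_i>0$ for every resource that $j$ uses. Thus $(1-\eta)(R+\mu A_j)\le R$ for $\mu=c\eta$. By Step 1, $S^+(R)<\ell_{j-}(R)$. Lemma 2 now gives $R\notin\mathcal A_{j-}$, a contradiction. The reverse inequality is excluded symmetrically, so $g$ is balanced.

For uniqueness, let $g_1$ be another balanced function in the stated class. Suppose that $\mu=\max(g-g_1)>0$, attained at $b_0$. Let $S<\infty$ and $S_1$ be the balanced costs of $g$ and $g_1$ at $b_0$.

Translate a cheapest minus path for $g$ by $-\mu A_j$. It starts on the graph of $g_1$ and never goes above it. It reaches the lower boundary of the strip before time 1, while the original path is still in the strip. Continue it from there with slope $p$. By the mirror image of (P2), this path is allowed and is strictly cheaper, so $S_1<S$.

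Translating a cheapest plus path for $g_1$ upward gives $S<S_1$ in the same way. This contradiction shows that $g\le g_1$, and symmetry gives equality. □

## 8. Concluding Remarks

Under Assumptions 1 and 2, the optimal policy avoids every action that a sufficiently plausible demand would make regrettable. This determines its robustness radius and a flat piece of its boundary in any dimension. With at most two resources, it leads to the entire limiting policy.

Three questions remain open.

i. **More resources.** For $d\ge3$ we do not prove convergence of the whole policy. A curved boundary for one type can then affect the boundary for another.

ii. **Priority demand.** Lemma 2 needs priority types, although their rates may be arbitrarily small. The base example of [15] has none, so Theorem 3 covers only Poisson versions of it to which they are added.

iii. **The critical radius.** Theorem 1 does not determine the regret at $\beta=C^*$.

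## Appendix. Proofs of Lemmas

**Proof of Lemma 1.** (i) For $k\in\mathcal J$, put $u=f^k(t,x-A_j)$ and $w=f^k(t,x)$. Expanding in $V$ gives

$$u-w=f^j(t,x-A_k)-f^j(t,x).$$

Let $\alpha_k=(u^+-w^+)/(u-w)$, or $\alpha_k=\mathbb 1_{\{u>0\}}$ if $u=w$. Subtracting (1) at $x$ from (1) at $x-A_j$ gives (3). Finally, $\alpha_k>0$ requires $\max\{u,w\}>0$, and $\alpha_k<1$ requires $\min\{u,w\}\le0$.

(ii) From $x$, copy the optimal policy for $x-A_j$, but accept the first type-$j$ request that it rejects. This earns $v_j$ more if such a request occurs, and no less otherwise. That proves the bound for $j+$.

From $x-A_j$, copy the optimal policy for $x$, but reject the first type-$j$ request that it accepts. This earns $v_j$ less if such a request occurs, and at most $\bar v'A_j$ less otherwise. That proves the bound for $j-$. □

**Proof of Lemma 2.** Choose $\ell<\ell'<\ell_a(R)$. Run the auxiliary process for time $\eta N$. Stop earlier at the first ordinary arrival, or when the inventory ceases to dominate $x_N'$. For small $\eta$, the ratio stays in a neighborhood of $R$ on which $f^a\le e^{-\ell't}$.

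With probability at least $e^{-M'\eta N}$, there is no ordinary arrival and the priority demand is exactly $x_N-x_N'$. Here $M'$ does not depend on $\eta$. Optional stopping gives

$$f^a(N,x_N)\le e^{-(1-\eta)\ell'N}-e^{-N(\ell+M'\eta+o(1))}.$$

For a small fixed $\eta$, the second term dominates. This holds along every sequence $x_N/N\to R$, which proves the claim. □

**Proof of Lemma 3.** The dual problem minimizes

$$\lambda'\Big(x-\sum_{m\in\mathcal P}A_mD_m\Big)+\sum_{j\in\mathcal J}D_j(v_j-A_j'\lambda)^+$$

over the box. The minimum is attained at a vertex of the arrangement. By Assumption 2, complementary slackness with that vertex forces the primal solution to be its basic solution.

The finitely many bases are optimal on closed polyhedral cones that cover all $(x,D)$. This gives homogeneity, piecewise linearity and Lipschitz continuity. The solution $y$ and the optimal bases stop depending on $x_i$ once it is negative or exceeds the total demand for resource $i$. This gives the extension and proves (i).

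For (ii), subtracting $Y$ preserves feasibility, the surpluses and complementary slackness.

For (iii), evaluate the duality gap at an optimal vertex. It is at least $c$ times the total amount by which $Y$ violates complementary slackness. The basic variables are linear in the nonbasic ones, so this amount is at least $c\|Y-y(x,D)\|$.

For (iv), concavity of $L$ gives $V(t,x)\le L(x,tp)$. Accepting each type $j$ independently with probability $y_{j+}(x,tp)/(tp_j)$ loses at most $M\sqrt t$, because the terminal charge is Lipschitz. □

**Proof of Lemma 4.** In every basis of $\mathcal S$ that contains $j$, we have $\xi_j^-<\theta_j<\xi_j^+$ throughout $\mathcal Q_\beta$. In particular, $q_j>0$ and $q_j'>0$.

Along the segment from $q$ to $q'$, the function $y_a(R,\cdot)$ is piecewise linear. Each slope is one of

$$0,\qquad q_j'-q_j,\qquad\xi_j^-(q)-\xi_j^-(q'),\qquad\xi_j^+(q')-\xi_j^+(q).$$

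Each is less than $q_j'$. For the last two, this is equivalent to $\xi_j^-(q)<\xi_j^+(q')$ and $\xi_j^-(q')<\xi_j^+(q)$, respectively. Integrating proves the inequality.

If $y_a(R,q)=0$, the case $\tau=1$ gives $y_{\bar a}(R,q')>0$ for every $q'\in\mathcal Q_\beta$. □

**Proof of Lemma 5.** Along a vertical line, $y_{j+}(\cdot,p)$ goes continuously from $0$ to $p_j$. Where it is strictly between these values, $j$ is basic. There its slope is one and the other variables are constant. So each vertical line meets the strip in a single segment of length $p_j$.

The bases that contain $j$ are the vertices on the segment of $A_j'\lambda=v_j$ inside the box. The two endpoints pair $j$ with a resource, and the other vertices pair it with a type. The second row of each inverse basis matrix vanishes on $A_j$, so each cell lies over an interval of $b$. By uniqueness and continuity of the solution, these intervals have disjoint interiors and the cells join continuously. Each $b_k$ is interior to its interval, so the switching lines are distinct.

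Plus paths exist as limits of time discretizations. Under the reduced rule, the velocity of the $b$-coordinate of $X$ is nonincreasing in that coordinate. Two solutions with the same demand and the same initial $b$ therefore have the same $b$-coordinate at all times.

At any time, at most one type is on its switching line, and the velocity of $b$ determines its acceptance rate. So the accepted amounts of all types other than $j$ are unique, whatever is done with $j$. Continuity follows from compactness and uniqueness. The rule ignores $h$, which gives the last claim. □

**Proof of Lemma 6.** We first prove an implication. Let $k\in B$ be any type with $C_k(B)=C(B)$, and let $R$ be $\beta$-regular for $\{B\}$, with $\beta<C(B)$. Then

$$I_k^\pm(R)>\beta\ \Longrightarrow\ \ell_{k\pm}(R)>\beta.\tag{6}$$

Suppose that $\ell_{k+}(R)\le\beta$, and apply Proposition 4(ii) with $\bar\beta=C(B)$. Let $q^\pm$ attain $I_k^\pm(\theta_k)$. Taking $q=q^-$ gives

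$$\psi_k'R\ge\tau\xi_k^+(q')+(1-\tau)\theta_k=\xi_k^+(\tau q'+(1-\tau)q^+).$$

The argument on the right lies in $\mathcal Q_\beta$, so $I_k^+(R)\le\beta$. The other sign is symmetric.

By (2), a ratio in a bounded cell is $\min\{I_j,I_k\}$-regular for its basis.

(i) Outside the strip, use the boundedness of $f$ and Proposition 1 with $\beta=0$ and all bases. In an explicit cell, apply (6) to type $j$ with every $\beta<\phi(R)$. This gives $\ell_{j\pm}(R)\ge\phi(R)$. Off the flat, $\phi(R)<C(B)$, and Proposition 1 gives the lower bound.

(ii) Let $a$ be the action of $k$ that the reduced rule does not prescribe. By the formula for $\alpha_k$, the error has absolute value

$$p_k\,\big|f^a(t,x-A_j)^+-f^a(t,x)^+\big|.$$

If the LP at $(R,p)$ uses only one action for $k$, the error vanishes by Proposition 2(ii). Otherwise $R$ is inside the cell of $B=\{j,k\}$, and there are two cases.

- If $I_k\le I_j$, then $I_k(R)<C(B)$, because $R\notin E$ and $b\ne b_k$. Proposition 1 gives $f^a<0$ near $R$, so the error again vanishes.
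- If $I_j<I_k$, the cell is not explicit, so $C_k(B)=C(B)$. Put $\beta=I_j(R)<C(B)$. Proposition 1 gives $|f|\ge e^{-t(\beta+o(1))}$ at $R$, whereas (6) gives $\ell_a(R)>\beta$. The error is therefore exponentially smaller than $|f|$. □
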